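\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Dutch Books in Optimal Market Making]{Dutch Books in Optimal Market Making for Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

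\begin{document}

\begin{abstract}
Prediction markets often list several contracts on one event. We extend the market making model of Feil and Nendel to such menus and ask whether the optimal quotes can offer a trader a sure profit. Call a menu narrow if any two outcomes are distinguished by at most two contracts. On a narrow menu, the optimal bid never exceeds the optimal ask, for any bounded continuous order intensities, provided that the running penalty is absent or diagonally dominant. With a monotone settlement criterion, no running penalty, and no inventory limit, the quotes admit no Dutch book at all. Every other menu contains a parlay or a ladder of three thresholds. For each such menu, we construct symmetric exponential intensities under which the market maker, with positive probability, offers more than \$1 for a pair of complementary contracts. This requires a large or infinite inventory limit and a mild bound on the settlement penalty, which the entropic penalty satisfies at every level of risk aversion. Finally, with a positive running penalty and multinomial logistic beliefs of constant volatility, suitable exponential intensities produce crossed quotes on every menu with at least two contracts.
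\end{abstract}

\maketitle

\section{Introduction}
This article asks whether an optimal market maker in a prediction market ever quotes prices against which a trader can win for certain. In the model of \citet{FN}, an ask at $\pi^a$ for a contract is also a bid at $1-\pi^a$ for its complement. A bid $\pi^b>\pi^a$ is therefore an offer of more than \$1 for a pair that pays exactly \$1. The control problem does not forbid such an offer. We show that it is never optimal for a single contract, and that for several contracts the answer depends on their logical relations.

\subsection{Menus of Contracts}
An exchange can list an uncertain quantity in different ways. It may offer \emph{brackets}, which are mutually exclusive ranges, or a \emph{ladder} of contracts that pay when successive thresholds are exceeded. It may also list two events together with their \emph{parlay}, which pays when both occur. Quotes on such a menu can be read as probabilities only if no combination of trades against them wins in every outcome. A winning combination is called a Dutch book, cf.\ \citet{dF}.

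Automated market makers based on suitable convex cost functions exclude Dutch books by design \citep{Hanson,ACV}, and \citet{Rana} develop an automated market maker for parlays. In a limit order book, by contrast, the quotes are chosen by liquidity providers. Arbitrage between related contracts on \emph{Polymarket} is documented by \citet{Sag}.

\subsection{Market Making with Several Assets}
\citet{FN} adapt the control approach of \citet{AS} to one binary contract, with a running penalty for price risk and a terminal penalty for settlement risk. For ordinary assets, \citet{Gueant} characterizes the optimal quotes of a multi-asset market maker, and \citet{BEGV} approximate the value function by a concave quadratic function of the inventory.

Our question concerns the concavity of the exact value function, so such an approximation cannot decide it. Since trades have a fixed size, the relevant notions come from discrete convex analysis. We use the directed discrete midpoint convexity of \citet{TT}, and we propagate it one transition at a time, as in event-based dynamic programming \citep{Koole}. That integer constraints can destroy convexity is familiar from economies with indivisible goods \citep{DKM}. We are not aware of earlier work that determines on which menus optimal quotes are free of arbitrage.

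\subsection{Main Contributions}
We call a menu \emph{narrow} if any two outcomes differ in the payoffs of at most two contracts. Brackets are narrow, whereas a parlay with its two legs and a ladder with three thresholds are not.

Theorem~\ref{thm:narrow} shows that optimal quotes on a narrow menu never cross, provided that the running penalty vanishes or is diagonally dominant. If the settlement criterion is monotone and there is neither a running penalty nor an inventory limit, it excludes all Dutch books.

Theorem~\ref{thm:cross} is the converse. Under a mild bound on the settlement penalty, and for a large or infinite inventory limit, every other menu admits an order flow with crossed optimal quotes. The intensities have the standard form $A_i(t)\exp(-k_i(t)\delta)$ in the quote offset $\delta$. They are equal on both sides and have no further dependence on the belief. The market maker knows the true probabilities and holds a single lot when the quotes cross. In particular, four brackets and three thresholds on the same four outcomes behave differently, although they span the same payoffs.

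Theorem~\ref{thm:price} shows that price risk is a second source of crossed quotes. For two contracts, it proves that diagonal dominance of the running penalty is necessary as well as sufficient.

Section~\ref{sec:model} sets up the control problem, Section~\ref{sec:main} states the results, Section~\ref{sec:examples} explains the two counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Market Model and Control Problem}\label{sec:model}

\subsection{The Model}
Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries a multidimensional Brownian motion $B$ and the Poisson random measures introduced below, all relative to the given filtration and mutually independent.

\subsubsection{Outcomes and Beliefs}
A \emph{menu} of $m$ contracts is a set $\cO\subseteq\{0,1\}^m$ of outcomes, where contract $i$ pays $\omega_i$ in outcome $\omega$. We require that no coordinate is constant on $\cO$ and that no two coordinates are equal or complementary.

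Let $\cP$ be the set of strictly positive probability vectors on $\cO$. The market belief starts from a fixed $p_0\in\cP$ and follows
\[
dp_t=\varsigma(t,p_t)\,dB_t,
\]
where the columns of $\varsigma$ sum to zero. The outcome $Y$ is revealed after $T$ and has conditional law $p_T$. The vector of contract prices is $s(p):=\sum_\omega p^\omega\omega\in(0,1)^m$. Since the rows of $\varsigma\varsigma^\top$ sum to zero, its instantaneous covariance matrix is
\begin{equation}\label{eq:Sigma}
\Sigma=-\frac12\sum_{\omega\ne\omega'}(\varsigma\varsigma^\top)_{\omega\omega'}\,(\omega-\omega')(\omega-\omega')^\top .
\end{equation}

\subsubsection{Quotes and Inventory}
Trades have size one. The inventory lies in $\cQ:=\{q\in\Z^m:|q|_\infty\le Q\}$, where $Q\in\N\cup\{\infty\}$. We label the bid and ask sides of contract $i$ by the inventory changes $e=e_i$ and $e=-e_i$. On each side, the market maker posts a quote $\pi\in[0,1]$ or withdraws, and must withdraw if $q+e\notin\cQ$. The \emph{offset} $\delta^e$ is $s_i(p)-\pi$ for a bid and $\pi-s_i(p)$ for an ask.

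A posted quote is filled with intensity $\Lambda^e(t,p,\pi)\ge0$. Precisely, the fill process $N^e$ counts the points of a unit-rate Poisson random measure $M^e$ on $[0,T]\times[0,\infty)$ that lie below the current intensity. Strategies are predictable. We call the family $(\Lambda^e)$ an \emph{order flow}. If intensities vanish at a bid of $0$ and an ask of $1$, as \citet{FN} suggest, withdrawing is the same as posting these quotes.

An order flow is \emph{exponential} if
\[
\Lambda^{\pm e_i}=A_i(t)\exp\big(-k_i(t)\,\delta^{\pm e_i}\big)
\]
with continuous functions $A_i,k_i>0$. It is \emph{stationary} if these functions are constant.

\subsection{The Optimization Problem}
Settlement risk is measured by
\[
\phi(p,q):=\min_{c\in\R}\sum_{\omega\in\cO}p^\omega\,\ell(q\cdot\omega-c)
\]
for a convex function $\ell$. We use this formula for all probability vectors $p$. It is the penalty form of the optimized certainty equivalent \citep{BT}. The choice $\ell(x)=\gamma_Tx^2$ gives the variance penalty of \citet{FN}. The choice $\ell(x)=x+(\exp(-\gamma_Tx)-1)/\gamma_T$ gives the entropic penalty. If $\ell'\le1$, as in the entropic case, the criterion $q\cdot s(p)-\phi(p,q)$ is monotone in the payoff.

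The following conditions are in force throughout.

\begin{assumption}[Global Assumptions]\label{ass}\
\begin{enumerate}
\item[(A1)] The coefficient $\varsigma$ is bounded, continuous, and Lipschitz in $p$ uniformly in $t$. Solutions started in $\cP$ remain in $\cP$, and the law of $p_t$ has full support for $t>0$.
\item[(A2)] The functions $\Lambda^e$ are continuous and bounded by a constant $\bar\Lambda$.
\item[(A3)] The function $\ell$ is $C^2$, with $\ell(0)=\ell'(0)=0$, $\ell''>0$, and $\ell(x)\le Cx^2$ for $x\ge0$.
\end{enumerate}
\end{assumption}

Taking $c=\min_\omega q\cdot\omega$ shows that $0\le\phi(p,q)\le C'|q|^2$.

\begin{example}\label{ex:beliefs}
The logistic model $dp=\sigma p(1-p)\,dB$ has two natural extensions.
\begin{enumerate}[(a)]
\item The \emph{multinomial logistic model} is $\varsigma(p)=(\operatorname{diag}p-pp^\top)\sigma$, with a constant invertible matrix $\sigma$.
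\item The \emph{pairwise model} is $dp^\omega=\sigma\sum_{\omega'\ne\omega}p^\omega p^{\omega'}dB^{\omega\omega'}$, with $\sigma>0$ and one independent Brownian motion $B^{\omega\omega'}=-B^{\omega'\omega}$ for each pair of outcomes.
\end{enumerate}
In both cases the log-odds form a uniformly elliptic diffusion with bounded smooth coefficients, so (A1) holds. For (b), ellipticity follows from $|\xi|^2|p|^2-(\xi\cdot p)^2\ge|\xi|^2/|\cO|$ for vectors $\xi$ with sum zero.
\end{example}

Let $\gamma\ge0$ and let $X$ be the cash process. The market maker maximizes
\[
\E\Big[X_T+q_T\cdot Y-\phi(p_T,q_T)-\gamma\int_0^Tq_u^\top\Sigma(u,p_u)q_u\,du\Big].
\]
Prices are martingales, so integration by parts shows that the value with cash $x$ in state $(t,p,q)$ is $x+q\cdot s(p)-W(t,p,q)$, where
\begin{equation}\label{eq:W}
W(t,p,q):=\inf\,\E_{t,p,q}\Big[\phi(p_T,q_T)+\gamma\int_t^Tq_u^\top\Sigma q_u\,du-\sum_e\int_t^T\delta^e_u\,dN^e_u\Big].
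\end{equation}
We call the expectation the \emph{cost} of a strategy and the last sum its \emph{revenue}.

\subsection{The Hamilton--Jacobi--Bellman Equation}
Define
\begin{align*}
H^e(t,p;z)&:=\max_{\pi\in[0,1]}\Lambda^e(t,p,\pi)(\delta^e-z)^+,\\
\cH W(t,p,q)&:=\sum_{e:\,q+e\in\cQ}H^e\big(t,p;W(t,p,q+e)-W(t,p,q)\big).
\end{align*}
Suppressing $(t,p)$, the \emph{reservation prices} of contract $i$ are
\[
r_i^b:=s_i+W(q)-W(q+e_i),\qquad r_i^a:=s_i+W(q-e_i)-W(q).
\]
The \emph{optimal quotes} $\pi^b_i$ and $\pi^a_i$ are maximizers of $\Lambda^{e_i}(\pi)(r^b_i-\pi)$ and $\Lambda^{-e_i}(\pi)(\pi-r^a_i)$. A side is withdrawn if the maximum is not positive.

\begin{proposition}\label{prop:verify}
The function $W$ is continuous, has at most quadratic growth in $q$, and solves the Hamilton--Jacobi--Bellman equation in the mild form
\[
W(t,p,q)=\E_{t,p}\Big[\phi(p_T,q)+\int_t^T\big(\gamma q^\top\Sigma(u,p_u)q-\cH W(u,p_u,q)\big)\,du\Big].
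\]
Every measurable choice of optimal quotes attains the infimum in \eqref{eq:W}.
\end{proposition}

For an exponential flow, the bid is posted if and only if $r_i^b>0$, and the ask if and only if $r_i^a<1$. With $\Pi$ the projection onto $[0,1]$, the posted quotes are
\begin{equation}\label{eq:expquotes}
\pi^b_i=\Pi\big(r^b_i-1/k_i(t)\big),\qquad \pi^a_i=\Pi\big(r^a_i+1/k_i(t)\big).
\end{equation}

\section{Main Results}\label{sec:main}
A \emph{Dutch book} against given quotes consists of stakes $a,b\in\N_0^m$, equal to zero on withdrawn sides, such that
\begin{equation}\label{eq:dutch}
\sum_ib_i(\pi^b_i-\omega_i)+\sum_ia_i(\omega_i-\pi^a_i)>0\qquad\text{for all }\omega\in\cO.
\end{equation}
The quotes are \emph{crossed} if $\pi^b_i>\pi^a_i$ for some $i$. This is the simplest Dutch book, and it needs only one lot on each side.

We say that \emph{crossing occurs} if, with positive probability, the optimal strategy started at time $0$ from zero inventory posts crossed quotes throughout some time interval.

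\subsection{Narrow Menus}
A menu is \emph{narrow} if any two elements of $\cO$ differ in at most two coordinates. By \emph{relabeling}, we mean permuting contracts or replacing some of them by their complements. Complementing contract $i$ changes the sign of $q_i$ and exchanges its two sides. It preserves penalties, offsets, exponential flows, and crossing.

\begin{proposition}\label{prop:menus}
Up to relabeling, the following statements hold.
\begin{enumerate}[(i)]
\item A menu is narrow if and only if $m\le2$, or its contracts are mutually exclusive, or $\cO=\{000,110,101,011\}$.
\item A menu is not narrow if and only if it has four outcomes whose first three coordinates form
\[
\text{the parlay }\{000,100,001,111\}\quad\text{or}\quad\text{the ladder }\{000,100,110,111\}.
\]
\end{enumerate}
\end{proposition}

A symmetric matrix $A$ is \emph{diagonally dominant} if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$.

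\begin{theorem}\label{thm:narrow}
Assume that the menu is narrow and that $\gamma\Sigma(t,p)$ is diagonally dominant for all $(t,p)$. Then the following hold for every order flow and in every state.
\begin{enumerate}[(i)]
\item The optimal quotes are not crossed.
\item If $Q=\infty$, they admit no Dutch book whose profit is the same in all outcomes.
\item If $Q=\infty$, $\gamma=0$, and $\ell'\le1$, they admit no Dutch book.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:narrow}. Both assumptions in the first sentence hold automatically for $m=1$. By \eqref{eq:Sigma}, the matrix $\Sigma$ is diagonally dominant on a narrow menu whenever $\varsigma\varsigma^\top$ has no positive off-diagonal entry, as in the pairwise model.

\begin{remark}
Monotonicity cannot be dropped from (iii). Take three equally likely brackets, the variance penalty, and $q=(-N,-N,0)$. At time $T$, we have $r_1^b=r_2^b=\frac13+\frac29\gamma_T(N-1)$. For an exponential flow and large $N$, two exclusive contracts are then both bid at $1$. This reflects the familiar non-monotonicity of mean--variance preferences. The Dutch books below have a different cause, since they also arise for monotone criteria.
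\end{remark}

\subsection{All Other Menus}

\begin{theorem}\label{thm:cross}
Assume that the menu is not narrow and that $\ell(1)\le1$, and let $\gamma\ge0$. Then there are an exponential order flow and $Q_0\in\N$ such that crossing occurs whenever $Q_0\le Q\le\infty$. If the menu contains the parlay, the flow can be chosen stationary.
\end{theorem}

The proof is given in Appendix~\ref{app:cross}. The condition $\ell(1)\le1$ holds whenever $\ell'\le1$. For the variance penalty with trade size $\Delta$, it reads $\gamma_T\Delta\le1$. The baseline parameters of \citet{FN} give $\gamma_T\Delta=0.01$. Combining the two theorems yields the classification.

\begin{corollary}\label{cor:class}
Let $Q=\infty$ and $\ell(1)\le1$. Assume that $\gamma=0$ or that $\varsigma\varsigma^\top$ never has a positive off-diagonal entry. Then the following are equivalent:
\begin{enumerate}[(i)]
\item the menu is narrow;
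\item the optimal quotes are never crossed, for any order flow;
\item the optimal quotes are never crossed, for any exponential order flow.
\end{enumerate}
If $\gamma=0$ and $\ell'\le1$, they are also equivalent to the absence of Dutch books for all order flows and states.
\end{corollary}

\subsection{Price Risk}
The condition on $\Sigma$ in Theorem~\ref{thm:narrow} cannot be omitted.

\begin{theorem}\label{thm:price}
Let $\gamma>0$ and $1\le Q\le\infty$. If $|\Sigma_{ij}(t,p)|>\Sigma_{jj}(t,p)$ for some $i\ne j$ and some $(t,p)$, then crossing occurs for some exponential order flow. In the multinomial logistic model, this applies to every menu with $m\ge2$.
\end{theorem}

The proof is given in Appendix~\ref{app:price}. For $m=2$, it follows that the optimal quotes are uncrossed for all order flows if and only if $\gamma\Sigma$ is everywhere diagonally dominant.

\section{Analysis of the Two Counterexamples}\label{sec:examples}
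We describe the mechanisms behind Theorem~\ref{thm:cross} for the variance penalty with $\gamma_T\le1$.

\subsection{The Parlay}
Contracts 1 and 3 pay on two independent fair coins, and contract 2 pays if both do. The penalty of the position $(x,y,z)$ is
\[
\frac{\gamma_T}{16}\big((2x+y)^2+(2z+y)^2+y^2\big).
\]
Suppose that the legs are very liquid and the parlay is not. The ideal hedge of one parlay is half a lot of each leg, which cannot be traded. After the best integer hedge, holding $0$, $1$, or $2$ parlays costs $0$, $3\gamma_T/16$, or $4\gamma_T/16$. A market maker with one parlay therefore pays a premium to reach an even position in either direction. In the limit constructed in Appendix~\ref{app:cross}, the optimal quotes tend to
\[
\pi^b_2=\frac14-\frac{\gamma_T}{16},\qquad \pi^a_2=\frac14-\frac{3\gamma_T}{16}.
\]

\subsection{The Ladder}
Give probability $\beta/2$ to each of the two middle outcomes and split the rest equally, with $\beta$ small. After the best hedge in the outer contracts, holding $0$, $1$, or $2$ lots of the middle contract costs
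\[
0,\qquad \gamma_T\big(\beta/2-\beta^2/4\big),\qquad \gamma_T\beta .
\]
This sequence is convex, so rounding alone does not cross the quotes. However, its second difference is only of order $\beta^2$.

Now let the outer contracts become illiquid. Afterwards, with probability of order $\eps$, a price-insensitive order arrives in the middle contract. The market maker can keep the resulting position or undo it at a fixed cost. For a suitable cost, this choice adds a concave kink of order $\eps\beta$, which dominates when $\beta\ll\eps$.

\section{Conclusion}\label{sec:conclusion}
Correct beliefs and convex penalties do not ensure that optimal quotes are free of arbitrage. Under the assumptions of Corollary~\ref{cor:class}, the menus on which they never cross are exactly the narrow ones. On all others, the constraint that the bid stays below the ask can bind.

Our counterexamples use steep intensities, and we make no claim about how often crossing occurs in calibrated models. Two questions remain open. We do not know whether a stationary exponential flow can cross the quotes on a ladder when $\gamma=0$. For three or more contracts, there is in general also a gap between the conditions on $\Sigma$ in Theorems~\ref{thm:narrow} and~\ref{thm:price}.

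\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:verify}]
We adapt the fixed-point argument of \citet{FN}. Put $\kappa:=2m\bar\Lambda$ and $f:=\gamma q^\top\Sigma q$. On the Banach space of continuous functions with finite norm $\sup|U(t,p,q)|/(1+|q|^2)$, define
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma U(t,p,q):=\E_{t,p}\Big[&\exp(-\kappa(T-t))\,\phi(p_T,q)\\
&+\int_t^T\exp(-\kappa(u-t))\,(f+\kappa U-\cH U)(u,p_u,q)\,du\Big].
\end{aligned}
\end{equation}
By (A1), the belief depends continuously in probability on its initial data, so $\Gamma$ maps the space into itself. Each $H^e$ is $\bar\Lambda$-Lipschitz in $z$. Hence $\Gamma^n$ has Lipschitz constant at most $(CT)^n/n!$, and $\Gamma^n0$ converges to a fixed point $U$.

By the Markov property and integration by parts,
\[
\mathcal M^q_u:=U(u,p_u,q)+\int_t^u(f-\cH U)(v,p_v,q)\,dv
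\]
is a continuous martingale for each fixed $q$. Along any strategy, put $z^e_u:=U(u,p_u,q_{u-}+e)-U(u,p_u,q_{u-})$. Then
\[
dU(u,p_u,q_u)=\sum_{q}\1_{\{q_{u-}=q\}}\,d\mathcal M^q_u-(f-\cH U)\,du+\sum_ez^e_u\,dN^e_u .
\]
The number of fills is dominated by a Poisson variable. By this identity, the local martingale term is dominated by a polynomial in that variable, so it is a martingale. If $\lambda^e_u$ denotes the fill intensity, the cost of the strategy therefore equals
\[
U(t,p,q)+\E\int_t^T\sum_{e:\,q_u+e\in\cQ}\big[H^e(u,p_u;z^e_u)-\lambda^e_u(\delta^e_u-z^e_u)\big]\,du .
\]
The integrand is nonnegative, and it vanishes for the optimal quotes computed from $U$. The smallest maximizer is a Borel choice. The resulting feedback strategy is constructed successively over the finitely many Poisson points below $\bar\Lambda$. Thus $U=W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:menus}]
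Both ``if'' statements are immediate.

(i) Let the menu be narrow. Relabel so that $0\in\cO$, and view outcomes as subsets of $\{1,\dots,m\}$. They have at most two elements, any two pairs in $\cO$ intersect, and every singleton in $\cO$ lies in every pair. If there is no pair, the contracts are exclusive. If there is exactly one, then $m=2$. If there are several with a common element $i$, complementing contract $i$ makes the contracts exclusive. Otherwise the pairs form a triangle and there are no singletons, which is the last case.

(ii) If the menu is not narrow, relabel so that the patterns $000$ and $111$ occur on three contracts. Any other pattern separates one of these contracts from the other two. The contracts are distinct, so at least two of them are singled out in this way, say 1 and 3. Thus one of $100,011$ occurs, and so does one of $001,110$. After complementing all three contracts if necessary, the former is $100$. We obtain the parlay or the ladder.
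\end{proof}

\begin{lemma}\label{lem:path}
Let the flow be exponential, $t\in(0,T)$, and $p\in\cP$. Suppose that, at $(t,p)$, the bid for contract $i$ is posted at inventory $0$ and the optimal quotes are crossed at inventory $e_i$. Then crossing occurs.
\end{lemma}

\begin{proof}
By \eqref{eq:expquotes} and continuity of $W$, both properties hold on $[t,t+\tau]\times\mathcal U$ for some $\tau>0$ and some open neighborhood $\mathcal U$ of $p$. By full support and path continuity, after decreasing $\tau$, the belief stays in $\mathcal U$ during $[t,t+\tau]$ with positive probability. Exponential intensities are bounded below by some $\underline\Lambda>0$. Consider the event that the Poisson measures together have exactly one point below $\bar\Lambda$, and that this point belongs to $M^{e_i}$ and lies in $(t,t+\tau/2)\times[0,\underline\Lambda]$. It has positive probability and is independent of the belief. On the intersection of the two events, the quotes are crossed throughout $[t+\tau/2,t+\tau]$.
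\end{proof}

\section{Proof of Theorem \ref{thm:narrow}}\label{app:narrow}
For $x,y\in\Z^m$, let $x\diamond y$ be the point $(x+y)/2$ with each coordinate rounded toward $x$. Then $x\diamond y+y\diamond x=x+y$. Let $\mathcal D$ be the set of functions $F\colon\cQ\to\R$ such that
\begin{equation}\label{eq:ddm}
F(x)+F(y)\ge F(x\diamond y)+F(y\diamond x)\qquad\text{for all }x,y\in\cQ .
\end{equation}
These are the directed discrete midpoint convex functions of \citet{TT}. They form a convex cone that is closed under pointwise limits. The following facts belong to their theory or follow readily from it. We include short proofs.

\begin{lemma}\label{lem:ddm}\
\begin{enumerate}[(a)]
\item If $F\in C^2(\R^m)$ has a diagonally dominant Hessian everywhere, then its restriction to $\cQ$ lies in $\mathcal D$.
\item If $F\in\mathcal D$, $e=\pm e_i$, and $\vartheta\in\R$, then $F_\vartheta(q):=\min\{F(q),F(q+e)-\vartheta\}$ lies in $\mathcal D$. Here $F:=\infty$ outside $\cQ$.
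\item If $F\in\mathcal D$ and $x_1,\dots,x_N\in\cQ$ have mean $q\in\cQ$, then $\sum_nF(x_n)\ge NF(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $u:=x\diamond y-y$ and $v:=y\diamond x-y$. The difference of the two sides of \eqref{eq:ddm} is
\[
\int_0^1\!\!\int_0^1u^\top\nabla^2F(y+\alpha u+\alpha'v)\,v\,d\alpha\,d\alpha' .
\]
A diagonally dominant matrix is a nonnegative combination of matrices $\xi\xi^\top$ with $\xi=e_i$ or $\xi=e_i\pm e_j$. Each of $u$ and $v$ is obtained by applying an odd nondecreasing function to the coordinates of $x-y$. Hence $(\xi\cdot u)(\xi\cdot v)\ge0$ for all these $\xi$.

(b) Let the minima at $x$ and $y$ be attained at $x'=x+je$ and $y'=y+le$, with $j,l\in\{0,1\}$. It suffices to show that
\[
x'\diamond y'=x\diamond y+j'e,\qquad y'\diamond x'=y\diamond x+l'e
\]
with $j',l'\in\{0,1\}$ and $j'+l'=j+l$. This is clear for $j=l$. Otherwise, the identity $\lceil n/2\rceil=\lfloor(n+1)/2\rfloor$ shows that neither rounded midpoint moves in direction $-e$. Their sum moves by $e$, which proves the claim.

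(c) While two of the points differ by at least two in some coordinate, replace them by their two rounded midpoints. This preserves the mean, does not increase $\sum F(x_n)$, and strictly decreases $\sum|x_n|^2$. When the procedure stops, each coordinate takes at most two adjacent values and has an integer mean. Hence all points equal $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
We first show that $W(t,p,\cdot)\in\mathcal D$. By the implicit function theorem, the minimizer $c$ in the definition of $\phi$ is a $C^1$ function of $q\in\R^m$. With $w_\omega:=p^\omega\ell''(q\cdot\omega-c)$, differentiation gives
\[
\nabla^2_q\phi=\frac{1}{2\sum_\omega w_\omega}\sum_{\omega,\omega'}w_\omega w_{\omega'}(\omega-\omega')(\omega-\omega')^\top .
\]
On a narrow menu, every summand is diagonally dominant. By Lemma~\ref{lem:ddm}(a), both penalties lie in $\mathcal D$.

Fix $(t,p)$ and $e$. The function $H^e$ is convex, nonincreasing, and $\bar\Lambda$-Lipschitz in $z$, and it vanishes for $z\ge1$. Hence $H^e(z)=\int(\vartheta-z)^+\nu(d\vartheta)$ for a measure $\nu$ of mass at most $\bar\Lambda$. For $F\in\mathcal D$, it follows that
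\[
\bar\Lambda F(q)-\1_{\{q+e\in\cQ\}}H^e\big(F(q+e)-F(q)\big)=\big(\bar\Lambda-\nu(\R)\big)F(q)+\int F_\vartheta(q)\,\nu(d\vartheta).
\]
This function lies in $\mathcal D$ by Lemma~\ref{lem:ddm}(b). Summing over $e$ shows that the map $\Gamma$ in \eqref{eq:Gamma} preserves the property that $U(t,p,\cdot)\in\mathcal D$ for all $(t,p)$. Since $W=\lim\Gamma^n0$, the claim follows.

(i) Inequality \eqref{eq:ddm} for the points $q\pm e_i$ gives $r^b_i\le r^a_i$. Posted optimal quotes satisfy $\pi^b_i<r^b_i$ and $r^a_i<\pi^a_i$.

(ii) and (iii) Given stakes $a,b$, put $h:=b-a$ and $\bar h:=\max_\omega h\cdot\omega$. We claim that
\begin{equation}\label{eq:shift}
W(t,p,q-h)-W(t,p,q)\le\bar h-h\cdot s(p).
\end{equation}
Since $Q=\infty$, any quote process can be used from both inventories, and it yields the same fills. In case (ii), $h\cdot\omega$ is constant. Both penalties are then invariant under the shift by $h$, and both sides of \eqref{eq:shift} vanish. In case (iii), $\ell'\le1$ gives
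\[
\ell\big((q-h)\cdot\omega-(c-\bar h)\big)\le\ell(q\cdot\omega-c)+\bar h-h\cdot\omega .
\]
Thus $\phi(p_T,q_T-h)\le\phi(p_T,q_T)+\bar h-h\cdot s(p_T)$, and taking expectations proves \eqref{eq:shift}.

Apply Lemma~\ref{lem:ddm}(c) to $b_i$ copies of each $q+e_i$, $a_i$ copies of each $q-e_i$, and one copy of $q-h$. Together with \eqref{eq:shift}, this yields
\[
\sum_i(b_i\pi^b_i-a_i\pi^a_i)\le\sum_i(b_ir^b_i-a_ir^a_i)\le h\cdot s+W(q-h)-W(q)\le\bar h .
\]
Hence \eqref{eq:dutch} fails in an outcome with $h\cdot\omega=\bar h$.
\end{proof}

\section{Proof of Theorem \ref{thm:cross}}\label{app:cross}

\subsection{Reduction to a Static Problem}
Choose four outcomes as in Proposition~\ref{prop:menus}(ii). Let $p^*$ be a probability vector whose support consists of these outcomes, and put $s^*:=s(p^*)$. Fix
\begin{equation}\label{eq:theta}
0<\theta<\min\{s^*_2,1-s_2^*\}
\end{equation}
and $\eps\ge0$. Let $Z=Z^b-Z^a$ be the difference of two independent Poisson variables with mean $\eps$. For $x,y,z\in\Z$, define
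\begin{align*}
F(x,y,z)&:=\phi(p^*,xe_1+ye_2+ze_3),\\
F^\theta(x,y,z)&:=\min_{n\in\Z}\big\{F(x,y+n,z)+\theta|n|\big\},\\
G(y)&:=\min_{x,z\in\Z}\E\,F^\theta(x,y+Z,z).
\end{align*}
The four patterns are affinely independent and $\ell$ is coercive. Hence $F$ and $F^\theta$ are coercive, and the minima are attained. Both $F^\theta$ and $G$ are $\theta$-Lipschitz in $y$.

\begin{lemma}\label{lem:limit}
Let $Q=\infty$. For all large $k\in\N$, there are an exponential flow, a time $t_k\in(0,T)$ with $k_2(t_k)=k$, and a belief $p^{(k)}\in\cP$ such that the corresponding functions \eqref{eq:W} satisfy
\[
\lim_{k\to\infty}W_k\big(t_k,p^{(k)},ye_2\big)=G(y)-\eps\qquad\text{for all }y\in\Z.
\]
The flows are stationary if $\eps=0$.
\end{lemma}

\begin{proof}
Let $p^{(k)}\to p^*$ and $t_k:=T-5/k$. Divide $[t_k,T]$ into consecutive intervals $I_1,\dots,I_5$ of length $1/k$. Let $\rho$ be a continuous probability density supported in $I_3$. On both sides, use the intensities
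\[
\begin{cases}
\exp(-a(t)\delta)&\text{for contracts 1 and 3},\\
(1+\eps\rho(t))\exp(-b(t)(\delta+\theta))&\text{for contract 2},\\
\exp(-\delta)&\text{for all other contracts}.
\end{cases}
\]
If $\eps=0$, take $a=b\equiv k$. If $\eps>0$, take continuous functions $a,b$ with values in $[1/k,k]$ such that
\begin{gather*}
a=b=k\ \text{ on }[0,t_k]\cup I_1,\qquad a=1/k\ \text{ on }I_3\cup I_4\cup I_5,\\
b=1/k\ \text{ on }I_3,\qquad b=k\ \text{ on }I_5 .
\end{gather*}

We first treat $\eps>0$. Realize $Z^b$ and $Z^a$ as the numbers of points of $M^{e_2}$ and $M^{-e_2}$ below the graph of $\eps\rho$. Let $\bar Z$ be the total number of their points over $I_3$ below $(1+\eps\rho)\exp(1/k)$. This variable bounds the number of fills of contract 2 in $I_3$, and it is Poisson with mean tending to $2\eps$.

Fix a small $\eta>0$. Let $E_k$ be the event on which the following hold:
\begin{itemize}
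\item $\bar Z=Z^b+Z^a$;
\item the measures of contracts 1 and 3 have no point below height $3$ over $I_3\cup I_4\cup I_5$, and those of contracts $i\ge4$ have none over $[t_k,T]$;
\item $|s(p_u)-s^*|_\infty\le\eta$ on $[t_k,T]$, and $p_T\ge(1-\eta)p^*$ componentwise.
\end{itemize}
This event does not depend on the strategy. Since $\varsigma$ is bounded, $\P(E_k)\to1$.

\emph{Lower bound.} Consider any strategy. For contracts other than 2, we have $\delta\Lambda\le1$. For contract 2 outside $I_3$, we have $(\delta+\theta)\Lambda\le2$. Let $N'$ be the number of fills of contract 2 outside $I_3$, and let $R$ be its revenue in $I_3$. Dropping the running penalty, the cost is at least
\[
\E\big[\phi(p_T,q_T)+\theta N'-R\big]-O(1/k),
\]
uniformly over strategies.

Let $x',z'$ be the positions in contracts 1 and 3 at the start of $I_3$. They are independent of $(Z^b,Z^a)$. Let $n^b,n^a$ be the numbers of bid and ask fills of contract 2 in $I_3$. On $E_k$, we have $\phi(p_T,\cdot)\ge(1-\eta)\phi(p^*,\cdot)$ because $\ell\ge0$. Hence, on $E_k$,
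\begin{align*}
\phi(p_T,q_T)+\theta N'-R\ge{}&(1-\eta)F^\theta(x',y+n^b-n^a,z')\\
&-n^b(s^*_2+\eta)-n^a(1-s_2^*+\eta).
\end{align*}
By \eqref{eq:theta} and the Lipschitz property, the right-hand side decreases in $n^b$ and in $n^a$. We may therefore replace these numbers by their upper bounds $Z^b$ and $Z^a$. Off $E_k$, the left-hand side is at least $-\bar Z$. Truncating $F^\theta$ at a level $L$ and using independence, we obtain
\[
\liminf_kW_k\big(t_k,p^{(k)},ye_2\big)\ge(1-\eta)\inf_{x,z}\E\big[F^\theta(x,y+Z,z)\wedge L\big]-\eps(1+2\eta).
\]
Since $F^\theta$ is coercive and $\P(Z=0)>0$, the infimum can be restricted to a fixed finite set for all large $L$. It thus tends to $G(y)$ as $L\to\infty$. Now let $\eta\downarrow0$.

\emph{Upper bound.} Let $(x,z)$ attain $G(y)$, and use the following strategy.
\begin{itemize}
\item In $I_1$, trade contracts 1 and 3 toward $(x,z)$ at offset $-\eta$.
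\item In $I_3$, bid $0$ and ask $1$ for contract 2.
\item In $I_5$, trade contract 2 at offset $-\theta-\eta$ toward a minimizer in the definition of $F^\theta$, computed at the start of $I_5$.
\end{itemize}
Withdraw all other quotes, and any prescribed quote that lies outside $[0,1]$. For small $\eta$, the latter does not happen on $E_k$.

The quotes in $I_1$ and $I_5$ are filled at rate $\exp(k\eta)$, so the targets are reached with probability tending to one. In $I_3$, the intensity lies between $\eps\rho\exp(-2/k)$ and $(1+\eps\rho)\exp(1/k)$. Hence the numbers of fills equal $Z^b$ and $Z^a$ with probability tending to one, and their expected revenue tends to $\eps s_2^*+\eps(1-s_2^*)=\eps$. A minimizer $n$ in the definition of $F^\theta$ satisfies $\theta|n|\le F$. All positions and costs are therefore bounded by a fixed polynomial in $\bar Z$. By uniform integrability, the running penalty vanishes in the limit, and the upper limit of the cost is at most $G(y)-\eps+C\eta$. Let $\eta\downarrow0$.

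For $\eps=0$, keep only those conditions in $E_k$ that concern the belief and the contracts $i\ge4$. In the lower bound, let $N'$ count all fills of contract 2 and put $R=0$. Then $\phi(p_T,q_T)+\theta N'\ge(1-\eta)G(y)$ on $E_k$, and this quantity is nonnegative elsewhere. In the upper bound, omit the quotes in $I_3$.
\end{proof}

It remains to choose $p^*$, $\theta$, and $\eps$ such that
\begin{equation}\label{eq:goal}
G(0)+G(2)<2G(1).
\end{equation}
For $P\in(0,1)$, define
\[
h(P):=\min_c\big\{P\ell(1-c)+(1-P)\ell(-c)\big\}.
\]
This is the penalty of one lot of a contract with probability $P$. The minimizer is unique and lies in $(0,1)$, so
\begin{equation}\label{eq:h}
0<h(P)<P\ell(1)\le P .
\end{equation}

\subsection{The Parlay}

\begin{lemma}\label{lem:parlay}
For the parlay, \eqref{eq:goal} holds with uniform $p^*$, $\eps=0$, and any $\theta\in(h(\frac14),\frac14)$.
\end{lemma}

\begin{proof}
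The interval is nonempty by \eqref{eq:h}, and \eqref{eq:theta} holds since $s^*_2=\frac14$. The payoff vector of $(x,y,z)$ is $w=(0,x,z,x+y+z)$. Clearly $G(0)=0$, and the position $(-1,2,-1)$ gives $G(2)\le h(\frac12)$.

For $y=1$, the four entries of $w$ have an odd sum. Hence some level set $S=\{w\ge j\}$, $j\in\Z$, has one or three elements. The function $\psi(r):=\min\{(r-j+1)^+,1\}$ is nondecreasing and $1$-Lipschitz, so
\[
\ell\big(\psi(r)-\psi(c)\big)\le\ell(r-c)\qquad\text{for all }r,c\in\R.
\]
Since $\psi(w)=\1_S$, we obtain $F(x,1,z)\ge h(|S|/4)$. As $\theta>h(\frac14)$, it follows that $G(1)\ge\min\{h(\frac14),h(\frac34)\}$.

Finally, if $c\in(0,1)$ attains $h(\frac14)$, then
\[
2h(\tfrac14)=\tfrac12\ell(1-c)+\tfrac32\ell(-c)>h(\tfrac12).
\]
In the same way, $2h(\frac34)>h(\frac12)$.
\end{proof}

\subsection{The Ladder}

\begin{lemma}\label{lem:ladder}
For the ladder, there are $p^*$, $\theta$, and $\eps>0$ satisfying \eqref{eq:theta} and \eqref{eq:goal}.
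\end{lemma}

\begin{proof}
Put $\beta:=\eps^2$ and let $\eps\downarrow0$. Give mass $(1-\beta)/2$ to each of $000$ and $111$, mass $\beta\lambda$ to $100$, and mass $\beta(1-\lambda)$ to $110$. The parameter $\lambda$ is chosen in Step 2. All error terms are uniform in $\lambda\in[0,1]$.

Square brackets denote the coordinates $[u,v,w]:=[x,x+y,x+y+z]$. Thus $y=v-u$, and one lot of contract 2 adds $[0,1,1]$. Put
\[
K[u,v,w]:=\E\,F^\theta[u,v+Z,w+Z],
\]
so that $G(y)$ is the minimum of $K$ over $v-u=y$.

\emph{Step 1: Expansion.} Let $g(w):=\min_c\frac12\{\ell(-c)+\ell(w-c)\}$, with minimizer $c_w$. The function $g$ is even and strictly convex, with $g(0)=0$ and $g(1)=h(\frac12)$. Moreover, $c_0=0$, $c_1\in(0,1)$, and $c_{-1}=c_1-1$. We have $F[u,v,w]\ge(1-\beta)g(w)$ everywhere. At each fixed point, the implicit function theorem and the envelope theorem give
\begin{equation}\label{eq:expand}
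F[u,v,w]=(1-\beta)g(w)+\beta\big\{\lambda\ell(u-c_w)+(1-\lambda)\ell(v-c_w)\big\}+O(\beta^2).
\end{equation}
Define
\begin{align*}
d_+(u,v)&:=\lambda\{\ell(u-c_1)-\ell(u)\}+(1-\lambda)\{\ell(v+1-c_1)-\ell(v)\}-\vartheta,\\
d_-(u,v)&:=\lambda\{\ell(u+1-c_1)-\ell(u)\}+(1-\lambda)\{\ell(v-c_1)-\ell(v)\}-\vartheta,
\end{align*}
where $\vartheta$ is determined by $d_+(-1,0)=0$. It is positive and affine in $\lambda$. Set
\[
\theta:=(1-\beta)g(1)+\beta\vartheta .
\]
Since $g(1)<\frac12$ by \eqref{eq:h} and $s_2^*\to\frac12$, condition \eqref{eq:theta} holds for small $\eps$.

Let $(u,v)$ be one of the four \emph{corners} in $\{0,-1\}\times\{0,1\}$, and put $f(n):=F[u,v+n,n]$. This function is convex and converges pointwise to $g$. Since $g(2)-g(1)>g(1)$, its slopes outside $[-1,1]$ exceed $\theta$ in absolute value for small $\eps$. Moreover, $f(0)<\theta$. Hence $F^\theta[u,v,0]=f(0)$ and, for $n\ge1$,
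\[
F^\theta[u,v\pm n,\pm n]=\theta n+f(0)+\min\{0,f(\pm1)-f(0)-\theta\}.
\]
Let $\alpha:=\P(Z\ge1)=\eps+O(\eps^2)$. By \eqref{eq:expand}, at the corners we have
\begin{equation}\label{eq:K}
\begin{aligned}
K[u,v,0]={}&\theta\,\E|Z|+\beta\big\{\lambda\ell(u)+(1-\lambda)\ell(v)\big\}\\
&+\alpha\beta\sum_\pm\min\{0,d_\pm(u,v)\}+O(\beta^2).
\end{aligned}
\end{equation}

\emph{Step 2: Choice of $\lambda$.} The difference $K[-1,0,0]-K[0,1,0]$ is continuous in $\lambda$ and equals
\[
\beta\big\{\lambda\ell(-1)-(1-\lambda)\ell(1)+O(\eps)\big\}.
\]
By the intermediate value theorem, it vanishes for some $\lambda=\lambda_0+O(\eps)$, where $\lambda_0:=\ell(1)/(\ell(1)+\ell(-1))\in(0,1)$. Fix this $\lambda$. With $\zeta:=\lambda_0\ell(-1)>0$, we obtain
\begin{equation}\label{eq:tie}
K[-1,0,0]=K[0,1,0]=\theta\,\E|Z|+\beta\zeta+o(\beta).
\end{equation}

\emph{Step 3: The value \eqref{eq:tie} equals $G(1)$.} Put $\theta_0:=(1-\beta)g(1)\le\theta$. Since $g(w)\ge g(1)|w|$ on $\Z$, we have $F^\theta[u,v,w]\ge\theta_0|w|$ everywhere. For $w\ne0$, symmetry of $Z$ gives
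\[
K[u,v,w]\ge\theta_0\,\E|w+Z|\ge\theta_0\big(\E|Z|+\P(Z=0)\big).
\]
This bound tends to $g(1)>0$, whereas \eqref{eq:tie} tends to zero.

It remains to consider $[u,u+1,0]$ with $u\notin\{0,-1\}$. The function $u\mapsto F[u,u+1,0]$ is convex. By \eqref{eq:expand}, it equals $\beta\zeta+o(\beta)$ at $u=0$ and $u=-1$. Since $\ell(\pm2)\ge2\ell(\pm1)$, it is at least $2\beta\zeta-o(\beta)$ at $u=1$ and $u=-2$. By convexity, this bound holds uniformly for all $u\notin\{0,-1\}$. For such $u$, using $F^\theta\ge\min\{F,\theta\}$ and $(\theta-\theta_0)\E|Z|=O(\beta\eps)$, we get
\begin{align*}
K[u,u+1,0]&\ge\theta_0\,\E|Z|+\P(Z=0)\big(2\beta\zeta-o(\beta)\big)\\
&=\theta\,\E|Z|+2\beta\zeta-o(\beta).
\end{align*}
This exceeds \eqref{eq:tie} for small $\eps$.

\emph{Step 4: Failure of convexity.} For a function $\chi$ on the corners, put
\[
D\chi:=\chi(0,0)+\chi(-1,1)-\chi(-1,0)-\chi(0,1).
\]
By Steps 2 and 3, $G(0)+G(2)-2G(1)\le DK[\,\cdot\,,\cdot\,,0]$. The operator $D$ annihilates the first line of \eqref{eq:K}.

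Each of $d_\pm$ is the sum of a function of $u$ and a function of $v$. By convexity of $\ell$, the function $d_-$ decreases when $u$ moves from $0$ to $-1$, and also when $v$ moves from $0$ to $1$. Since $\min\{0,\cdot\}$ is concave, $D\min\{0,d_-\}\le0$. The same two moves increase $d_+$ by
\begin{align*}
a_1&:=\lambda\{\ell(-1-c_1)-\ell(-1)-\ell(-c_1)\},\\
a_2&:=(1-\lambda)\{\ell(2-c_1)-\ell(1)-\ell(1-c_1)\}.
\end{align*}
By strict convexity, both numbers have positive limits as $\eps\downarrow0$. In the order used in $D$, the values of $d_+$ are $-a_1$, $a_2$, $0$, and $a_2-a_1$. Hence $D\min\{0,d_+\}=-\min\{a_1,a_2\}$, and
\[
G(0)+G(2)-2G(1)\le-\alpha\beta\min\{a_1,a_2\}+O(\beta^2).
\]
Since $\alpha\beta\sim\eps^3$ and $\beta^2=\eps^4$, this is negative for small $\eps$.
\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Fix $p^*$, $\theta$, and $\eps$ from Lemma~\ref{lem:parlay} or Lemma~\ref{lem:ladder}, and let $Q=\infty$. By Lemma~\ref{lem:limit}, the reservation prices of contract 2 in the state $(t_k,p^{(k)},e_2)$ satisfy
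\[
r^b_2\to s_2^*+G(1)-G(2),\qquad r^a_2\to s^*_2+G(0)-G(1).
\]
Both limits lie in $(0,1)$, by \eqref{eq:theta} and the Lipschitz property of $G$. By \eqref{eq:goal}, the first is the larger one. We can therefore fix $k$ such that
\begin{equation}\label{eq:strict}
0<r^a_2<r^a_2+2/k<r^b_2<1 .
\end{equation}
By \eqref{eq:expquotes}, the quotes are crossed. The reservation bid at inventory $0$ equals the reservation ask at $e_2$, so it is positive. Lemma~\ref{lem:path} shows that crossing occurs.

Now keep this flow, and let $W_Q$ denote \eqref{eq:W} with inventory limit $Q$. A limit only restricts the strategies, so $W_Q\ge W_\infty$. Conversely, one may follow the optimal unconstrained strategy and withdraw all quotes for good once $|q|_\infty$ reaches $Q$. Dominated convergence gives $W_Q\to W_\infty$ pointwise. Hence \eqref{eq:strict} holds for all large $Q$, and Lemma~\ref{lem:path} applies again.
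\end{proof}

\section{Proof of Theorem \ref{thm:price}}\label{app:price}
By continuity, we may assume that the hypothesis holds at a point $(t,p)$ with $0<t<T$. Put $S:=\gamma\Sigma(t,p)$. This matrix is positive semidefinite and $S_{ij}\ne0$, so $S_{ii}>0$. Fix a small $\tau>0$ with $\tau S_{ii}\le2$.

Give contract $l$ the intensity $\exp(-k(\delta+\theta_l(u)))$ on both sides. Here the functions $\theta_l\ge0$ are continuous and vanish after $t+\tau+1/k$. On $[0,t+\tau]$, they satisfy $\theta_i=\tau S_{ii}$ and $\theta_l=2$ for $l\ne i$. Write $W_k(q)$ for the value of \eqref{eq:W} at $(t,p,q)$.

Since $(\delta+\theta_l)\Lambda\le1/k$, the expected revenue of any strategy is at most $2mT/k$ minus the expected sum of $\theta_l$ over all fills. In particular, $W_k\ge-2mT/k$. Starting from $e_i$, the market maker either keeps this position until $t+\tau$ or has a fill before then. Hence
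\[
\liminf_kW_k(e_i)\ge\E\min\Big\{\tau S_{ii},\ \gamma\int_t^{t+\tau}\Sigma_{ii}(u,p_u)\,du\Big\}=\tau S_{ii}-o(\tau).
\]

For upper bounds, trade at offset $-\theta_l-k^{-1/2}$ whenever the corresponding quote lies in $[0,1]$. The fill rate is then $\exp(\sqrt k)$. Prices are continuous and stay in $(0,1)$. As $k\to\infty$, the market maker can thus sell one lot of contract $i$ at once at cost $\tau S_{ii}$, provided that $\tau S_{ii}<s_i(p)$. Likewise, all positions can be closed just after $t+\tau$ at no cost. Using the first option or not, we obtain
\[
\limsup_kW_k(e_i\pm e_j)\le\tau\big(S_{ii}+S_{jj}+\min\{0,\pm2S_{ij}\}\big)+o(\tau).
\]
Consequently, at inventory $e_i$,
\[
\liminf_k\,(r^b_j-r^a_j)\ge2\tau\big(|S_{ij}|-S_{jj}\big)-o(\tau)>0
\]
for small $\tau$. The same strategies give $\limsup_k|W_k(q)|=O(\tau)$ for $q\in\{0,e_i,e_i\pm e_j\}$. For small $\tau$ and large $k$, the relevant reservation prices therefore lie in $(0,1)$. Now \eqref{eq:expquotes} and Lemma~\ref{lem:path} show that crossing occurs.

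Finally, consider the multinomial logistic model with $m\ge2$. The matrix $\Sigma$ is polynomial in $p$, so it suffices to verify the strict inequality at a point of the closed simplex. Contracts 1 and 2 have at least three joint payoff patterns. After relabeling, there are outcomes $\omega^0,\omega^1,\omega^2$ with patterns $00,10,01$. Give them probabilities $1-x-y$, $x$, and $y$. Let $\xi_l$ be row $\omega^l$ of $\sigma$ minus row $\omega^0$. The volatility vectors of the two prices are
\[
x\big((1-x)\xi_1-y\xi_2\big)\qquad\text{and}\qquad y\big((1-y)\xi_2-x\xi_1\big).
\]
As $y\downarrow0$, we get
\[
\Sigma_{22}=O(y^2),\qquad\Sigma_{12}=xy(1-x)\big(\xi_1\cdot\xi_2-x|\xi_1|^2\big)+O(y^2).
\]
Since $\xi_1\ne0$, the coefficient of $y$ is nonzero for some $x\in(0,1)$. Thus $|\Sigma_{12}|>\Sigma_{22}$ for small $y>0$. \qed

\end{document}
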